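\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The price of depth in interaction grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider MAP inference in a pattern-based CRF combined with an {\em interaction grammar}, a model of Takhanov and Kolmogorov. On a chain of length $n$, dynamic programming solves this problem with $O(n^3)$ operations. To make it cheaper, they proposed to bound the nesting depth of interactions by a number $d$.

We determine what this restriction costs. Fix any model with $p\ge2$ interacting pairs, and let the weight of an interaction be a sum of terms for its two endpoints. For all $d$ up to a constant fraction of $n$, the optimal number of $(\min,+)$ operations is
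\[
\Theta\Big(n\sum_{k=1}^{d}\min\{p^k,\,n^2\}\Big).
\]
Thus the restriction stops helping at $d=2\log_p n$. Beyond this point it makes the problem harder than the unrestricted one, and at linear depth the cost is $\Theta(n^4)$. If weights depend arbitrarily on intervals, the answer is $\Theta(dn^3)$ from $d=2$ on. The lower bounds are unconditional and hold for all $(\min,+)$ circuits.
\end{abstract}

\section{Introduction}
In the sequence labeling problem one looks for a word $x=x_1\ldots x_n\in D^n$ of minimum energy. A {\em pattern-based CRF}~\cite{Ye} charges a position-dependent weight for each occurrence in $x$ of a word from a set $\Lambda$. Takhanov and Kolmogorov~\cite{TK} add to this energy the cost of a derivation of $x$ in a weighted context-free grammar. They single out the {\em interaction grammar} of a set $P\subseteq\Lambda\times\Lambda$ of pairs of non-empty words:
\[
S\to SS,\qquad S\to a\in D\cup\{\varepsilon\},\qquad S\to uSv\quad((u,v)\in P).
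\]
For computational reasons they also introduce its version of {\em depth $d$}, with initial symbol $S^d$ and rules
\[
S^k\to S^kS^k,\qquad S^k\to S^{k-1},\qquad S^0\to a\in D\cup\{\varepsilon\},\qquad S^k\to uS^{k-1}v\quad((u,v)\in P).
\]
Only the last rule has a weight. When it is applied with a pair $r=(u,v)$ and derives $x_i\ldots x_j$, it costs $\nu(r,i,j)$. We speak of {\em interval weights} if $\nu$ is arbitrary, and of {\em endpoint weights} if $\nu(r,i,j)=\lambda(r,i)+\mu(r,j)$. Both are considered in~\cite{TK}. The task is to compute the minimum $M$ of the energy over all labelings and derivations.

For fixed $D,\Lambda,P$, the algorithms of~\cite{TK} take $O(n^3)$ time without a depth bound and $O(dn^3)$ time in the worst case at depth $d$. At depth one with endpoint weights they take $O(n)$ time. So a very small depth is a gain, while a large depth appears to be a loss. One might expect the factor $d$ to be an artifact of keeping $d$ copies of the same nonterminal. This suggests the following question: {\em up to which depth does the restriction make inference cheaper, and can it really make inference more expensive?}

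\medskip
\noindent{\bf Contributions.}
We answer this question up to constant factors for pure dynamic programming; the bounds are stated at the end of this section. The upper bounds combine standard constructions. The main work is the matching lower bound, which is supercubic for large $d$ although the input consists of only $O(n)$ numbers.

\medskip
\noindent{\bf Related work.}
It is classical that a bounded stack can be stored in the state of a finite automaton (see e.g.~\cite{Nederhof}), and that a grammar can be intersected with an automaton~\cite{BarHillel}. Our algorithm uses both facts. Hansen, Kjelstr{\o}m and Pavlogiannis~\cite{Hansen} study a related unweighted problem, and obtain a quadratic algorithm for reachability in sparse pushdown systems with stack height at most $\log n$.

Abboud, Backurs and Vassilevska Williams~\cite{ABV} proved lower bounds for parsing with a fixed grammar and for RNA folding, conditional on the hardness of clique detection. Our hard words share with their construction the idea of tying three distant places together by nested symbols. Their bounds are at most cubic. We are not aware of an earlier lower bound showing that a limit on depth increases the cost.

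Lower bounds for monotone and $(\min,+)$ circuits go back to Schnorr~\cite{Schnorr} and Jerrum and Snir~\cite{JS}; see Jukna~\cite{Jukna} for their interpretation as bounds on dynamic programming. Closest to our method is the work of Komarath, Pandey and Rahul~\cite{KPR}, who determine the monotone complexity of homomorphism polynomials by turning parse trees of a circuit into tree decompositions. There each variable names an edge, and so reveals two vertices. In our problem a variable reveals neither the partner of a bracket nor its depth, and most of the proof is needed to recover this information. We use rectangles as in knowledge compilation~\cite{Bova} (see~\cite{MV,Amarilli} for related work on context-free languages), an orientation argument in the style of tangles~\cite{RS}, and a parity argument in the style of Sperner's lemma.

\medskip
\noindent{\bf Model of computation.}
A {\em circuit} has the weights and real constants as inputs, and binary gates $\min$ and $+$. Its {\em size} is the number of nodes. It may depend arbitrarily on $n$ and $d$, and must output $M$ for all real weights. The Viterbi and CYK algorithms are circuits, and the worst-case bound $O(dn^3)$ of~\cite{TK} is attained by one. A circuit is not required to work on intervals or to follow any grammar.

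Our lower bounds do not apply to algorithms that branch on their input or use cancellation. This is a real limitation: the $(\min,+)$ matrix product needs circuits of cubic size~\cite{JS}, but Alman and Vassilevska Williams~\cite{AVW} recently gave a truly subcubic algorithm for it.

\medskip
\noindent{\bf Complexity of minimization.}
Let $p=|P|$, and let $\ell$ be the maximum length of a word occurring in $P$. Constants in the next two theorems depend only on $D,\Lambda,P$.

\begin{theorem}\label{th:main}
Let $p\ge2$ and $1\le d\le n/(48\ell)$. With endpoint weights, the minimum size of a circuit computing $M$ at depth $d$ is
\begin{equation}\label{eq:main}
\Theta\Big(n\sum_{k=1}^d\min\{p^k,n^2\}\Big)=
\begin{cases}
\Theta(np^d)&\text{if }d\le2\log_pn,\\
\Theta\big((d-2\log_pn+1)\,n^3\big)&\text{if }d\ge2\log_pn.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:interval}
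Let $p\ge1$ and $2\le d\le n/(48\ell)$. With interval weights, the minimum size of a circuit computing $M$ at depth $d$ is $\Theta(dn^3)$.
\end{theorem}

Some upper limit on $d$ is necessary: for $d\ge n/2$ the restriction is vacuous and size $O(n^3)$ suffices again.

\section{Notation and preliminaries}
We use the notation of~\cite{TK} for patterns, and add some for brackets.
\begin{itemize}\itemsep0pt
\item A {\em pattern} $\alpha$ is a word placed on an interval of $[1,n]$; its last position is $j_\alpha$. The set $\Pi^\circ$ consists of the words of $\Lambda$ placed in all possible ways, and each of them has its own weight.
\item $\Pi$ is the set of prefixes of patterns in $\Pi^\circ$, together with the empty patterns $\varepsilon_0,\ldots,\varepsilon_n$. Thus $|\Pi|=O(n)$. The longest suffix of $\alpha$ that lies in $\Pi$ is $lsp(\alpha)$.
\item For $\alpha\in\Pi$ and a word $u$ with $j_\alpha+|u|\le n$ we put $\alpha\cdot u=lsp(\alpha u)$. We let $\kappa(\alpha,u)$ be the total weight of the patterns of $\Pi^\circ$ that occur in $\alpha u$ and end after $j_\alpha$.
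\item A {\em bracket word} consists of opening brackets $a_1,\ldots,a_p$, closing brackets $b_1,\ldots,b_p$ and blanks $\circ$. The index of a bracket is its {\em colour}. The {\em height} of a prefix is its number of opening brackets minus its number of closing ones.
\item $W_p(n,d)$ is the set of bracket words of length $n$ that are correctly bracketed, with matched brackets of equal colour, and whose heights are all at most $d$.
\item A bracket word $w$ is identified with the 0/1 vector of the linear form $\sum_{i:\,w_i\ne\circ}\xi_{i,w_i}$. A {\em circuit for} a finite set $\mathcal V$ of nonnegative integer vectors is one that computes $\min_{v\in\mathcal V}\langle v,\xi\rangle$ for all real $\xi$.
\end{itemize}

By distributivity, each node $\gamma$ of a circuit computes a minimum of affine forms. Let $A(\gamma)$ be the set of their linear parts, so that a $\min$ gate takes the union of two such sets and a $+$ gate takes their Minkowski sum. The next lemma is standard~\cite{JS,Jukna}.

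\begin{lemma}\label{lem:basic}
Consider a circuit for $\mathcal V$ with output $\gamma$.
\begin{itemize}\itemsep0pt
\item[(a)] If $\mathcal V$ consists of 0/1 vectors, then $A(\gamma)=\mathcal V$.
\item[(b)] The set of minimizers in $\mathcal V$ of any linear functional has a circuit of no greater size.
\end{itemize}
\end{lemma}
\begin{proof}
Scaling $\xi$ by a factor tending to infinity shows that all constants can be replaced by zero, and that $A(\gamma)$ and $\mathcal V$ have the same convex hull. For a 0/1 set, both the vertices and the integer points of this hull are exactly $\mathcal V$, which gives (a). For (b), at each $\min$ gate keep only the inputs on whose set $A$ the functional attains the smaller minimum, and keep both in case of a tie. By induction each node retains exactly its minimizers.
\end{proof}

In particular, we may {\em forbid} some variables, i.e.\ keep only the vectors that avoid them, provided such a vector exists.

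\section{Minimization algorithm}
If $\alpha=lsp(x_{1:j})$, then $\alpha\cdot u=lsp(x_{1:j}u)$, and $\kappa(\alpha,u)$ is the increase in pattern cost caused by appending $u$ to $x_{1:j}$. This is the usual property of the Aho--Corasick automaton~\cite{AC}; it holds because $\Pi$ is closed under prefixes. Hence pattern costs can be charged while the labeling is read.

For $\alpha,\beta\in\Pi$, let the message $H_k(\alpha,\beta)$ be the minimum, over words $y$ with $\alpha\cdot y=\beta$, of $\kappa(\alpha,y)$ plus the cost of a derivation of $y$ from $S^k$. Here $y$ starts at position $j_\alpha+1$. Then $M=\min_{\beta:\,j_\beta=n}H_d(\varepsilon_0,\beta)$. There are two ways to compute messages.

\medskip
\noindent{\bf Storing positions.}
We have $H_k(\alpha,\alpha)=0$, and the other messages with $j_\beta\le j_\alpha$ are infinite. A non-empty word begins either with a free letter or with an outermost interaction. So for $j_\beta>j_\alpha$,
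\begin{equation}\label{eq:rec}
\begin{split}
H_k(\alpha,\beta)=\min\Big\{&\min_{a\in D}\big[\kappa(\alpha,a)+H_k(\alpha\cdot a,\beta)\big],\\
&\min_{r=(u,v)\in P,\ \delta\in\Pi}\big[\kappa(\alpha,u)+H_{k-1}(\alpha\cdot u,\delta)+\kappa(\delta,v)\\
&\hspace{35mm}+\nu(r,j_\alpha+1,j_\delta+|v|)+H_k(\delta\cdot v,\beta)\big]\Big\}.
\end{split}
\end{equation}
Undefined and infinite terms are omitted, as is the second option for $k=0$. One level costs $O(n^3)$ operations. This recovers the bound $O(dn^3)$ of~\cite{TK}, also for interval weights. If we drop the index $k$ and evaluate in the order of increasing $j_\beta-j_\alpha$, we get a circuit of size $O(n^3)$ for unrestricted depth.

\medskip
\noindent{\bf Storing the stack.}
For endpoint weights define an acyclic graph $G_k$. Its vertices are the pairs $(\alpha,\pi)$, where $\alpha\in\Pi$ and $\pi$ is a sequence of at most $k$ elements of $P$. For $a\in D$ and $r=(u,v)\in P$ it has the edges
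\[
\begin{array}{ll}
(\alpha,\pi)\to(\alpha\cdot a,\pi)&\text{of cost }\kappa(\alpha,a),\\
(\alpha,\pi)\to(\alpha\cdot u,\pi r)&\text{of cost }\kappa(\alpha,u)+\lambda(r,j_\alpha+1),\\
(\alpha,\pi r)\to(\alpha\cdot v,\pi)&\text{of cost }\kappa(\alpha,v)+\mu(r,j_\alpha+|v|).
\end{array}
\]
Algorithm~\ref{alg} stores the stack on the innermost and the outermost $\lceil\log_pn\rceil$ levels, and stores positions in between.

\begin{algorithm}[h]
\caption{Computing $M$ for endpoint weights, $p\ge2$}\label{alg}
\begin{algorithmic}[1]
\STATE set $s:=\lceil\log_pn\rceil$; {\bf if} $d\le2s$, set $G:=G_d$ and go to step 5
\STATE {\bf for} each $\alpha\in\Pi$, compute all $H_s(\alpha,\beta)$ as the distances from $(\alpha,\emptyset)$ to $(\beta,\emptyset)$ in $G_s$
\STATE {\bf for} $k=s+1,\ldots,d-s$, compute $H_k$ by~\eqref{eq:rec}
\STATE let $G$ be $G_s$ with extra edges $(\alpha,\pi)\to(\beta,\pi)$ of cost $H_{d-s}(\alpha,\beta)$, for $|\pi|=s$ and $j_\alpha<j_\beta$
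\STATE {\bf return} the distance in $G$ from $(\varepsilon_0,\emptyset)$ to $\{(\beta,\emptyset)\mid j_\beta=n\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Algorithm~\ref{alg} returns $M$, and it is a circuit whose size is within the bound~\eqref{eq:main}.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:alg}}
A path from $(\alpha,\emptyset)$ to $(\beta,\emptyset)$ in $G_k$ spells a word together with a system of nested interactions of depth at most $k$, and has the same cost. Every such system arises in this way. This justifies step 2 and the case $d\le2s$.

Now let $d>2s$. In a system of depth at most $d$, the content of an interaction that lies inside exactly $s-1$ others is derivable from $S^{d-s}$. It can therefore be replaced by an extra edge of no greater cost. Conversely, expanding the extra edges of a path in $G$ gives a system of depth at most $d$ and of the same cost. So step 5 returns $M$.

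Distances from one source in an acyclic graph take $O(1)$ gates per edge, and $G_k$ has $O(np^k)$ edges. Hence for $d\le2s$ the size is $O(np^d)$. Otherwise steps 2, 4 and 5 cost $O(n^2p^s)=O(n^3)$, and step 3 costs $O((d-2s)n^3)$. \qed

\section{Lower bound for bracket words}
The lower bounds rest on the following result. All constants in this section are absolute; in particular they do not depend on $p$.

\begin{theorem}\label{th:dyck}
Let $p\ge2$, $1\le s\le d/2$, $n\ge12d$ and $N\ge4n$ be integers. Every circuit for $W_p(N,d+1)$ has size
\[
\Omega\big(\min\{(d-2s+1)\,n^3,\ n^2p^s,\ np^{2s}\}\big).
\]
\end{theorem}

We will draw a random word described by three positions, one height and the colours of its brackets. We then find, in the computation of this word, a gate that can serve only a few other words. Either the gate nearly determines the three positions and the height, or it determines at least one position and many colours.

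\subsection{From circuits to rectangles}
Let $W=W_p(n,d)$. For a set $Q\subseteq[1,n]$, the {\em hybrid} of $w'$ and $w$ is the word equal to $w'$ on $Q$ and to $w$ elsewhere. We say that $Q$ {\em separates} two positions, or two sets of positions, if one lies in $Q$ and the other in its complement.
\begin{itemize}\itemsep0pt
\item A {\em rectangle} is a pair $(Q,R)$ where $R\subseteq W$ is closed under hybrids. It remains a rectangle if $Q$ is complemented.
\item A {\em step} $\tau$ is a collection of at most three rectangles. It {\em contains} $w$ if all its sets $R$ do. By the {\em sets of $\tau$} we mean its sets $Q$.
\item The {\em blocks} of $Q$ are the maximal intervals inside $Q$ or its complement. The blocks of $\tau$ are those of the common refinement for its sets, and $B(\tau)$ is their number.
\item A {\em decomposition} of $w$ is a tree of maximum degree at most three in which the non-blank positions of $w$ are assigned to distinct leaves. Each edge $e$ carries a rectangle $(Q_e,R_e)$ with $w\in R_e$, such that the non-blank positions on one side of $e$ are exactly those in $Q_e$.
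\item A family $\mathcal F$ of steps is {\em complete} for $W$ if every $w\in W$ has a decomposition in which the rectangles around each internal node form a step from $\mathcal F$.
\end{itemize}

\begin{lemma}\label{lem:steps}
A circuit of size $C$ for $W$ yields a complete family of at most $2C$ steps.
\end{lemma}
\begin{proof}
For a node $\gamma$, let $Q_\gamma$ be the set of positions occurring in $A(\gamma)$. Let $\bar A(\gamma)$ be the set of nonnegative integer vectors $y$ with $y+A(\gamma)\subseteq W$. A word has one letter per position, so such vectors $y$ avoid $Q_\gamma$. Hence $(Q_\gamma,A(\gamma)+\bar A(\gamma))$ is a rectangle.

By Lemma~\ref{lem:basic}(a), each $w\in W$ is the sum of the variables at the leaves of a parse tree. This is a tree obtained by unfolding the circuit from the output, keeping one input of each $\min$ gate and both inputs of each $+$ gate. Add an edge above the root, and put the rectangle of $\gamma$ on the edge above each copy of $\gamma$. The leaves below this edge sum to an element of $A(\gamma)$. The other leaves sum to an element of $\bar A(\gamma)$, since the subtree can be replaced by any other parse tree of $\gamma$. So we have a decomposition. A $+$ gate gives one step and a $\min$ gate gives at most two.
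\end{proof}

The sets of a step can be arbitrarily fragmented. We spend one level of depth to get rid of most fragmented steps.

\begin{lemma}\label{lem:blocks}
Let $N\ge4n$ and let $\mathcal F_0$ be complete for $W_p(N,d+1)$. Then there is a family $\mathcal F$, complete for $W_p(n,d)$, with $\sum_{\tau\in\mathcal F}B(\tau)^9=O(|\mathcal F_0|)$.
\end{lemma}
\begin{proof}
Let $0=q_0<q_1<\cdots$ have independent increments, uniform in $\{3,4\}$. For every $k$ with $q_k+2\le N$, write $a_rb_r$ at positions $q_k+1,q_k+2$, with an independent uniform colour $r$. For a bracket word $w$ of length $n$, obtain $\iota(w)$ by writing $w$ at positions $q_1,\ldots,q_n$ and blanks at all remaining positions. A short pair stands between any two consecutive letters of $w$. Therefore
\[
\iota(w)\in W_p(N,d+1)\iff w\in W_p(n,d).
\]
It follows that a rectangle $(Q,R)$ induces a rectangle $(\{k\in[1,n]\mid q_k\in Q\},\ \iota^{-1}(R))$ for $W_p(n,d)$, and that a decomposition of $\iota(w)$ induces one of $w$. Let $\mathcal F$ consist of the induced steps that contain at least one word. This family is complete, and an induced step has no more blocks than the original one.

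Call $i\in[1,N-1]$ a {\em boundary} of $Q$ if $Q$ separates $i$ and $i+1$. For a boundary $i$ there is at most one colour $r$ such that a word of $R$ has $a_rb_r$ at positions $i,i+1$. Otherwise a hybrid would contain $a_rb_{r'}$ with $r\ne r'$. So if $i-1$ is one of the $q_k$, the colour chosen there makes $\iota^{-1}(R)$ empty with probability at least $1/2$.

Suppose that $Q$ has $J$ boundaries, and examine the 10th, the 20th, and so on. When examining $i$, condition on the sequence $(q_k)$ up to the moment when the outcome for the previously examined boundary is decided. At or after that moment the sequence visits a point at distance $6$, $7$, $8$ or $9$ before $i-1$. From each such point it hits $i-1$ with probability at least $1/8$. Hence $\iota^{-1}(R)\neq\emptyset$ with probability at most $(15/16)^{\lfloor J/10\rfloor}$.

Apply this to the set with the most boundaries in each step. The expected contribution of that step to $\sum_{\tau\in\mathcal F}B(\tau)^9$ is at most $(3J+1)^9(15/16)^{\lfloor J/10\rfloor}=O(1)$.
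\end{proof}

\subsection{Hard words}
Divide $[1,n]$ into three consecutive {\em zones} of length at least $\lfloor n/3\rfloor$. A {\em hard word} of {\em shape} $(X,Y,Z,g)$, where $h=d-g$, is a word of $W_p(n,d)$ of the form
\[
\circ\cdots\circ\ \underbrace{a\cdots a}_{h}\,\underbrace{a\cdots a}_{g}\ \circ\cdots\circ\
\underbrace{b\cdots b}_{g}\,\underbrace{a\cdots a}_{g}\ \circ\cdots\circ\
\underbrace{b\cdots b}_{g}\,\underbrace{b\cdots b}_{h}\ \circ\cdots\circ
\]
whose three {\em runs} of brackets occupy $[X+1,X+d]$, $[Y-g+1,Y+g]$ and $[Z+1,Z+d]$. Thus the height rises to $d$, falls to $h$, rises to $d$ again and falls to $0$.

The number $g$ takes the $K=d-2s+1$ values in $[s,d-s]$. Each of the {\em offsets} $X,Y,Z$ takes $m=\lceil n/6\rceil$ values, chosen so that the three runs always lie in their respective zones. This is possible since $n\ge12d$. We name each run after its offset.

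The matched pairs of positions, called {\em rungs}, form three {\em ladders}. Their $t$-th rungs are
\[
\begin{array}{lll}
L_{XY}:&(X+h+t,\ Y+1-t),&1\le t\le g,\\
L_{YZ}:&(Y+t,\ Z+g+1-t),&1\le t\le g,\\
L_{XZ}:&(X+h+1-t,\ Z+g+t),&1\le t\le h.
\end{array}
\]
Each ladder has at least $s$ rungs. The six ends of the last rungs are the six ends of the runs. A set {\em cuts} a rung if it separates its ends. A {\em random hard word} has a uniform shape and independent uniform colours on its rungs.

The nine {\em key points} of a shape are
\[
X+1,\ X+h+1,\ X+d;\qquad Y-g+1,\ Y,\ Y+g;\qquad Z+1,\ Z+g,\ Z+d.
\]
The {\em profile} of a shape with respect to a set, or a step, is the list of the blocks containing these points. There are at most $B(\tau)^9$ profiles with respect to $\tau$.

\begin{lemma}\label{lem:inv}
Let $(Q,R)$ be a rectangle and let $w,w'\in R$ be hard words with the same profile with respect to $Q$.
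\begin{itemize}\itemsep0pt
\item[(a)] If they have the same shape, then each rung cut by $Q$ has the same colour in both.
\item[(b)] If $Q$ separates the two ends of the run $X$, then the offset $X$ is the same in both. The same holds for $Z$.
\item[(c)] If $Q$ separates one of the points $Y-g+1,\,Y,\,Y+g$ from the other two, then this point has the same position in both.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because the hybrid is correctly bracketed.

At the end of the first zone, the heights of the two hybrids of $w$ and $w'$ sum to $2d$. Neither exceeds $d$, so both equal $d$. (This is where the depth bound is used.) The same holds at the end of the second zone, and at the end of the third both heights are $0$. Hence in each zone the positions of $Q$ contribute the same amount to the height in $w$ as in $w'$. Writing $F(i)=|Q\cap[1,i]|$, we conclude that
\[
F(X+d)-F(X),\qquad F(Y-g)-2F(Y)+F(Y+g),\qquad F(Z+d)-F(Z)
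\]
are the same for both words. Let $\Delta$ denote the change of a quantity from $w$ to $w'$, and let $\chi$ be the indicator of $Q$. Each key point stays in its block, so $(\chi(X+d)-\chi(X+1))\,\Delta X=0$, and likewise for $Z$. This proves (b). For the second zone we get
\[
\chi(Y-g+1)\,\Delta(Y-g)-2\chi(Y)\,\Delta Y+\chi(Y+g)\,\Delta(Y+g)=0.
\]
This equation also holds with $1-\chi$ in place of $\chi$. Under the assumption of (c), one of the two equations has a single term.
\end{proof}

An edge of a decomposition {\em tears} a ladder if the left ends of all its rungs lie on one side of the edge and the right ends on the other. We consider two cases.

\subsection{Decompositions that tear no ladder}
For $\rho\ge1$ we define seven {\em windows of radius $\rho$}, in three groups. Each has a key point as its {\em anchor}. If a ladder has fewer than $\rho$ rungs, we take all of them.
\begin{itemize}\itemsep0pt
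\item Group 0 has one window in each run: the positions of this run that belong to the first $\rho$ rungs of some ladder. The anchors are $X+h+1$, $Y$ and $Z+g$.
\item Group 1 has two windows: the left ends and the right ends of the last $\rho$ rungs of $L_{XY}$. The anchors are $X+d$ and $Y-g+1$.
\item Group 2 is defined in the same way for $L_{YZ}$. The anchors are $Y+g$ and $Z+1$.
\end{itemize}
A window is an interval of non-blank positions. It contains its anchor, lies within distance $\rho$ of it, and grows with $\rho$. Any two windows of one group are joined by $\rho$ rungs of a ladder, or by a whole ladder.

Given a step $\tau$ and a shape, let $t$ be the largest number of rungs cut by a set of $\tau$. Call the shape {\em tight} for $\tau$ if the following holds: whenever two windows of radius $t+1$ belong to different groups and each lies inside a block of $\tau$, some set of $\tau$ separates them.

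\begin{lemma}\label{lem:tight}
If no edge of a decomposition of a hard word tears a ladder, then the shape of the word is tight for the step at some internal node.
\end{lemma}
\begin{proof}
Let $t_e$ be the number of rungs cut by $Q_e$. Fix a group. We view the two sides of an edge $e$ as subtrees, and {\em mark} a side if it contains a window of radius $t_e+1$ from this group.

Any two marked sides share a node. Suppose instead that marked sides of $e$ and $e'$ are disjoint, with $t_e\le t_{e'}$. Then $e$ has a window of radius $t_e+1$ from the group on each of its sides. Only $t_e$ rungs are cut, so these windows are joined by a whole ladder. Hence $e$ tears this ladder, a contradiction.

Pairwise intersecting subtrees of a tree have a common node. Let $z_i$ be such a node for group $i$. It is not a leaf: the side opposite to a leaf misses at most one position, so it contains a window of the group and is marked.

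Let $z$ be the median of $z_0,z_1,z_2$. It is an internal node, and each component of the tree with $z$ removed contains $z_i$ for at most one index $i$. Let $\tau$ be the step at $z$, and let $t$ be as above. If a window of radius $t+1$ from group $i$ lies inside a block of $\tau$, then it lies in one component. This component is a marked side for group $i$, so it contains $z_i$. Two such windows from different groups therefore lie in different components, and a set of $\tau$ separates them.
\end{proof}

\begin{lemma}\label{lem:count1}
The probability that a random hard word is contained in a given step $\tau$ and has a shape tight for $\tau$ is $O\big(B(\tau)^9/(Km^3)\big)$.
\end{lemma}
\begin{proof}
Fix the profile and the value of $t$. Call an anchor {\em close} if it is within distance $t+1$ of an end of its block, and fix which anchors are close. A close anchor has $O(t+1)$ possible positions. For any other anchor, the window of radius $t+1$ lies inside a block. So two anchors from different groups that are not close are separated by a set of $\tau$. We claim that $O((t+1)^4)$ tight shapes of words in $\tau$ agree with these choices.

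The anchors $Y-g+1$, $Y$, $Y+g$ belong to three different groups, and any two of them determine $(Y,g)$. Choose the positions of the close ones, stopping after two. If none is close, some set of $\tau$ separates one of the three from the others, and Lemma~\ref{lem:inv}(c) determines its position. If only one position is determined so far, the other two anchors are not close, so a set of $\tau$ separates them. This set separates one of these two from both other anchors, and Lemma~\ref{lem:inv}(c) determines a second position. Hence there are $O((t+1)^2)$ possibilities for $(Y,g)$.

Now fix $(Y,g)$. If $X+h+1$ or $X+d$ is close, there are $O(t+1)$ possibilities for $X$. Otherwise a set $Q$ of $\tau$ separates these two anchors. Within the fixed profile, $|Q\cap[X+h+1,X+d]|$ is then an affine function of $X$ with slope $\pm1$. Since $Q$ cuts at most $t$ rungs of $L_{XY}$, this number differs by at most $t$ from $|Q\cap[Y-g+1,Y]|$, which is fixed. So there are at most $2t+1$ possibilities for $X$. The same argument with $Z+1$, $Z+g$ and $L_{YZ}$ applies to $Z$. This proves the claim.

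Each shape has probability $1/(Km^3)$. By Lemma~\ref{lem:inv}(a), $\tau$ contains at most a fraction $p^{-t}\le2^{-t}$ of its colourings. It remains to sum over the profiles, over the $2^7$ sets of close anchors, and over $t$, using $\sum_t(t+1)^42^{-t}=O(1)$.
\end{proof}

\subsection{Decompositions that tear a ladder}
We use six {\em labels}: $X,Y,Z,L_{XY},L_{YZ},L_{XZ}$. Let $(Q,R)$ be a rectangle and $w\in R$ a hard word. An offset is {\em known} if it is the same in all hard words of $R$ that share with $w$ the value of $g$ and the profile with respect to $Q$. A ladder is {\em known} if it has the same colours in all words of $R$ with the shape of $w$.

By Lemma~\ref{lem:inv}(b,c), if $Q$ separates the two ends of a run, then its offset is known. The next lemma is the counterpart for ladders.

\begin{lemma}\label{lem:shift}
Let a ladder $L$ join the runs $U$ and $V$, with rungs $(u_t,v_t)$, $1\le t\le l$, where $u_t$ lies in $U$. Suppose that $Q$ separates $u_l$ and $v_l$.
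\begin{itemize}\itemsep0pt
\item[(a)] At least one of $U,V,L$ is known.
\item[(b)] If $v_1,\ldots,v_l$ all lie on the same side of $Q$, then $U$ or $L$ is known.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $u_l\in Q$ and $v_l\notin Q$. Suppose that $U$ is not known. We show that each rung of $L$ with an end outside $Q$ has the same colour in all words of $R$ with the shape of $w$. This gives (b). Together with the symmetric statement for $V$ and the complement of $Q$, it gives (a).

Fix a hard word $w'\in R$ with the same $g$ and profile as $w$, but with a different offset $U$. Let $\tilde w\in R$ be any word with the shape of $w$, and let $\hat w$ be equal to $w'$ on $Q$ and to $\tilde w$ elsewhere.

First we find the shape of $\hat w$. Call $Y$ and the six ends of the runs {\em corners}. If colours are ignored, $w'$ and $\tilde w$ differ only between the two positions of some corner, and these two positions lie in one block. If the offset of a run differs in the two words, then by Lemma~\ref{lem:inv}(b,c) all corners of this run lie on the same side of $Q$. So $\hat w$ is a hard word with the same $g$. It takes an offset from $w'$ if the corners of that run lie in $Q$, and from $\tilde w$ otherwise. In particular it takes $U$ from $w'$ and $V$ from $\tilde w$. Extend the arithmetic progression $u_t$ to all integers $t$. Then the ladder $L$ of $\hat w$ has rungs $(u_{t+k},v_t)$, $1\le t\le l$, for some $k\ne0$ independent of $\tilde w$.

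We now use downward induction on $t$. If rung $t$ is cut, Lemma~\ref{lem:inv}(a) applies. Otherwise $u_t,v_t\notin Q$, so in $\hat w$ both positions carry the colour of rung $t$ of $\tilde w$. If $k>0$, then $v_t$ is matched in $\hat w$ with $u_{t+k}$. If $k<0$, then $t\le l+k$, because $u_t$ is non-blank in $\hat w$ and the run $U$ of $\hat w$ ends at $u_{l+k}$. So $u_t$ is matched in $\hat w$ with $v_{t-k}$.

In both cases consider this partner. If it lies in $Q$, its colour is given by the fixed word $w'$. Otherwise it is non-blank in $\tilde w$, so it is an end of rung $t+|k|\le l$ of $\tilde w$ that lies outside $Q$. Its colour is then independent of $\tilde w$ by induction.
\end{proof}

A label is {\em known at a node} of a decomposition if it is known in the rectangle of an incident edge.

\begin{lemma}\label{lem:three}
If an edge of a decomposition of a hard word tears a ladder, then at some internal node three distinct labels are known, including an offset and a ladder.
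\end{lemma}
\begin{proof}
Let $e$ tear the ladder $L$, which joins the runs $U$ and $V$. The six ends of the runs form a hexagon whose sides are, alternately, runs and last rungs. Joining consecutive vertices of the hexagon by paths in the tree, we get a closed walk with six legs.

We give each edge traversal of this walk a label known on that edge. On the leg of a run we use its offset. On the legs of the two ladders other than $L$ we use labels provided by Lemma~\ref{lem:shift}(a); these differ from $L$. The leg of $L$, directed from $U$ to $V$, passes through $e$, where we use $L$ (Lemma~\ref{lem:inv}(a)). An edge before $e$ has all ends of $L$ in the run $V$ on one side, so by Lemma~\ref{lem:shift}(b) we can use $U$ or $L$. Symmetrically, after $e$ we use $L$ or $V$.

Call two consecutive traversals a {\em switch} if their labels are $U$ and $L$, in either order. The leg of $L$ is preceded by the label $U$ and followed by the label $V$. So all switches occur on the way from the leg of $U$ to $e$, and their number is odd.

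Suppose that at no node are $U$, $L$ and a third label known. Then, among any three labels known at one node (repetitions allowed), an even number of the three pairs equal $\{U,L\}$. Replace the label $\sigma$ of one traversal by another label $\sigma'$ known on the same edge. By the preceding remark, at each end of the edge the number of switches changes parity exactly if $\{\sigma,\sigma'\}=\{U,L\}$. So the total parity is preserved, and we may assume that all traversals of an edge have the same label.

Consider a node where a switch occurs. All labels there are $U$ or $L$. Hence the number of switches at this node has the same parity as the number of traversals of incident edges labeled $L$. This number is even, since a closed walk in a tree traverses every edge an even number of times. So the total number of switches is even, a contradiction.

Thus $U$, $L$ and a third label are known at some node. If this node is a leaf, we take its neighbour.
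\end{proof}

\begin{lemma}\label{lem:count2}
Consider the event that a random hard word is contained in a given step $\tau$, and that three distinct labels, including an offset and a ladder, are each known in some rectangle of $\tau$. Its probability is $O\big(B(\tau)^9(m^{-2}p^{-s}+m^{-1}p^{-2s})\big)$.
\end{lemma}
\begin{proof}
Condition on $g$, and fix the profile with respect to $\tau$ and the three labels. Among the words in the event with these data, each chosen offset takes at most one of its $m$ values. For each shape, each chosen ladder has at most one of its at least $p^s$ colourings. There are either two offsets and one ladder, or one offset and two ladders. Summing over profiles and triples of labels gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dyck}}
Let the circuit have size $C$. Lemmas~\ref{lem:steps} and~\ref{lem:blocks} give a family $\mathcal F$, complete for $W_p(n,d)$, with $\sum_{\tau\in\mathcal F}B(\tau)^9=O(C)$. By Lemmas~\ref{lem:tight} and~\ref{lem:three}, every hard word belongs to the event of Lemma~\ref{lem:count1} or of Lemma~\ref{lem:count2} for some $\tau\in\mathcal F$. Therefore
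\[
1\le O(C)\cdot\Big(\frac1{Km^3}+\frac1{m^2p^s}+\frac1{mp^{2s}}\Big).
\]
Since $K=d-2s+1$ and $m\ge n/6$, the theorem follows. \qed

\section{Lower bounds for interaction grammars}
We return to a fixed model $D,\Lambda,P$ on a chain of length $n$. Divide the chain into $N=\lfloor n/\ell\rfloor$ {\em slots}, where slot $q$ starts at position $i_q=(q-1)\ell+1$. Put $n'=\lfloor N/4\rfloor$ and $d'=d-1$. The assumption $d\le n/(48\ell)$ gives $n'\ge12d'$. In the two proofs below all pattern weights are set to zero.

\subsection{Proof of Theorem~\ref{th:main}}
The upper bound is Theorem~\ref{th:alg}. For the lower bound, use the pairs $r=(u,v)\in P$ as colours. Put
\[
\lambda(r,i_q)=\xi_{q,a_r},\qquad\mu(r,i_q+|v|-1)=\xi_{q,b_r},
\]
and forbid all other endpoint weights. Now both words of every interaction must start at the beginning of a slot, so each slot holds at most one of them. All other positions can be filled with free letters. The admissible systems of interactions are therefore exactly the words of $W_p(N,d)$, and we obtain a circuit for this set.

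For $d\le2$ the bound $\Omega(n)$ holds because the circuit must read all its variables. For $d\ge3$ we apply Theorem~\ref{th:dyck} with $n'$ and $d'$. Let $E=d'-2\log_pn'$, so that $E=d-2\log_pn+O(1)$.

If $E\le4$, take $s=\lfloor d'/2\rfloor$. Then $p^s=O(n)$, and the bound is $\Omega(np^{2s})=\Omega(np^d)$.

If $E>4$, take $s=\lfloor\log_pn'+E/4\rfloor$. Then $d'-2s\ge E/2$ and $p^s\ge n'p^{E/4-1}=\Omega(En)$, so the bound is $\Omega(En^3)$.

In both cases this matches~\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:interval}}
The upper bound follows from~\eqref{eq:rec}. For the lower bound, fix one pair $r=(u,v)\in P$. Keep the variables $\eta_{qq'}=\nu(r,i_q,i_{q'}+|v|-1)$ for $q<q'$, and forbid all other rule weights. We obtain a circuit for the set of non-crossing partial matchings of $[1,N]$ of depth at most $d$.

Let $d\ge7$. Interval weights can simulate many colours. Put $\bar p=\lceil n^{2/3}\rceil$ and substitute
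\[
\eta_{qq'}=\min_{1\le c\le\bar p}\,(\xi_{q,a_c}+\xi_{q',b_c}).
\]
This adds $O(n^{8/3})$ nodes and gives a circuit for $W_{\bar p}(N,d)$. By Theorem~\ref{th:dyck} with $s=3$, its size is $\Omega(\min\{(d-6)n^3,n^4\})=\Omega(dn^3)$. Hence the original circuit also has size $\Omega(dn^3)$.

Let $2\le d\le6$. Split $[1,N]$ into thirds and forbid pairs inside a third, which leaves three kinds of pairs. Replace each node $\gamma$ by at most eight copies, one for each set of kinds. A copy produces the elements of $A(\gamma)$ that have exactly one pair of each kind in its set and no other pair. This increases the size by a constant factor. By Lemma~\ref{lem:basic}(a), the copy of the output for all three kinds produces exactly the matchings
\[
\{(i',j),\ (j',k),\ (i,k')\}
\]
with $i<i'$ in the first third, $j<j'$ in the second and $k<k'$ in the last. The quantity $(i'-i)+(j'-j)+(k'-k)$ is a linear functional of such a matching. By Lemma~\ref{lem:basic}(b) we may assume that $i'=i+1$, $j'=j+1$ and $k'=k+1$.

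What remains is the set of triangles of a complete tripartite graph with parts of size $\Theta(n)$. Schnorr~\cite{Schnorr} proved that if no monomial of a polynomial divides the product of two other monomials, then a monotone circuit for it needs at least as many additions as there are monomials, minus one. Triangles have this property, since two edges determine a triangle. Reading $\min$ as addition and $+$ as multiplication, we get the bound $\Omega(n^3)$. \qed

\subsection{Other kinds of weights}
\noindent{\bf Rule weights that ignore positions.}
Suppose that the pairs of $P$ consist of $2p$ distinct letters, and that $D$ has at least one more letter. Then Theorem~\ref{th:main} holds even if all rules share a single input weight $\theta$. Use the pattern weights of these $2p$ letters as the variables $\xi$, and set the other pattern weights to zero. The number of unpaired occurrences of these letters is the sum of the coefficients of the variables $\xi$ minus twice the coefficient of $\theta$. Apply Lemma~\ref{lem:basic}(b) to this functional and then set $\theta=0$. The result is a circuit for $W_p(n,d)$.

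\medskip
\noindent{\bf Rule weights that depend on the level.}
The algorithm of~\cite{TK} allows the weight of $S^k\to uS^{k-1}v$ to depend on $k$. Our lower bounds carry over by identifying variables, and~\eqref{eq:rec} still gives $O(dn^3)$. So Theorem~\ref{th:interval} is unchanged, and so is Theorem~\ref{th:main} for $d\ge(2+\epsilon)\log_pn$ with any fixed $\epsilon>0$.

\medskip
\noindent{\bf Partition functions.}
Consider the sum of $\exp(-\text{energy})$ over all labelings and systems of interactions, as a polynomial in the exponentiated weights. An arithmetic circuit for it with additions, multiplications and positive constants becomes a circuit for $M$ when $(+,\times)$ is replaced by $(\min,+)$ and the constants by zero. Both lower bounds therefore apply to such circuits.

\section{Conclusions}
For pure dynamic programming with endpoint weights, level $k$ of an interaction grammar costs $\min\{p^k,n^2\}$ operations per position: the cheaper of remembering the stack and remembering two more positions. Bounding the depth gives a subcubic computation only below $d=2\log_pn$. After that the cost grows by $\Theta(n^3)$ per level, which is enough to solve the whole unrestricted problem. With interval weights this growth starts at $d=2$.

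Two cases are not covered. For a single interacting pair with endpoint weights, the graph $G_d$ gives size $O(nd)$, but Lemma~\ref{lem:blocks} needs two colours and we do not prove a matching lower bound. It also remains open whether a depth bound makes the problem harder for algorithms outside the circuit model.

\end{document}
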